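# Block-wise Asynchronous ADMM Solves Monotone Games: A Mean–Variance Criterion on the Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

The block-wise asynchronous ADMM of Zhu, Niu and Li (AsyBADMM) was designed for minimization. We ask whether the same lock-free algorithm solves games, and show that the answer depends on the first two moments of the delays. Suppose that $n$ worker–server links are activated uniformly at random, the delays are independent copies of $\tau$, and the server's proximal term is switched off. With sufficiently large constant penalties, AsyBADMM solves every Lipschitz monotone problem, including constrained and non-smooth ones, provided that

$$(\mathbb E\tau)^2<n^2+\Big(\frac{N-1}{N+1}\Big)^2\,(n^2-n+\operatorname{Var}\tau),$$

where each block has at least $N\ge2$ workers. Convergence is almost sure, with an $O(1/K)$ ergodic rate. If $(\mathbb E\tau)^2>2n^2-n+\operatorname{Var}\tau$, then for every penalty the expected iterates diverge on some bilinear game. Thus the critical constant delay is asymptotically $\sqrt2\,n$, and jitter helps. We prove such a criterion for arbitrary graphs, activation rates and bounded delay laws. Unequal mean delays at one server always cause divergence on some game, and changing one coefficient in the worker's message restores convergence.

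## 1 Introduction

Adversarial training, robust learning and multi-agent learning call for equilibria rather than minimizers. When the data are spread over workers and the model $z=(z_1,\dots,z_M)$ over servers, a basic problem is to find $z$ such that

$$0\in F(z)+\partial h(z),\qquad F_j=\sum_{i\in\mathcal N(j)}F_{i,j},\qquad h(z)=\sum_{j=1}^M h_j(z_j).\tag{1}$$

Here worker $i$ can evaluate $F_{i,j}$, the operator $F$ is monotone, and $h_j$ is a convex regularizer or constraint. Convex minimization is the case $F_{i,j}=\nabla_jf_i$. A convex–concave game is obtained by reversing the sign of the maximizing player's gradient.

Zhu, Niu and Li [2018] introduced AsyBADMM for minimization on this architecture, building on the linearized ADMM of Hong et al. [2016]. An update evaluates one partial gradient at a stale point and writes to one server. It is natural to run the same code on (1). However, plain gradient steps diverge even on bilinear games, and (1) has no objective on which to base a descent argument.

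The standard single-call remedy is the optimistic, or forward-reflected-backward, step [Popov, 1980; Malitsky and Tam, 2020]. It has variance-reduced and block-coordinate variants [Alacaoglu et al., 2021; Nguyen-Trung et al., 2026]. Optimism is sensitive to delay. Hsieh et al. [2022] use stronger extrapolation to compensate for delayed feedback. Fujimoto et al. [2025] show that a delay of one full iteration makes the ordinary optimistic method diverge. For a known constant delay, they restore convergence in poly-matrix zero-sum games by increasing the optimistic weight, and they later obtain linear rates for bilinear games [2026].

Asynchronous operator splitting offers other approaches. ARock [Peng et al., 2016] requires a nonexpansive map, which a forward step on a merely monotone operator does not provide. Projective splitting with forward steps [Johnstone and Eckstein, 2018] tolerates arbitrary bounded delays. It uses two evaluations per forward update, monotonicity of every summand, and a coordination step involving all variables.

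In this work, we show that unmodified AsyBADMM solves (1) with one evaluation and one block write per update, inconsistent reads, and monotonicity of the sum alone. We also identify the random delays for which this holds. Our sufficient and necessary conditions differ only in the weight given to the variance terms. In the uniform setting of the abstract, the two weights agree up to a factor $1-O(1/N)$. To our knowledge, neither the convergence result nor this criterion was known.

The proof adapts two classical devices: Poisson-equation corrections to a Lyapunov function, and multipliers for monotone nonlinearities [Zames and Falb, 1968]. Its main new estimate, Lemma 3, shows that the randomness in the ages of the server's cached messages dissipates energy, whatever the constraints do to the trajectory.

## 2 Preliminaries

### 2.1 General Form Monotone Problems

A *link* is a pair $a=(i,j)$ with $i\in\mathcal N(j)$. Let $\mathcal E$ be the set of links and $\mathcal E_j\neq\emptyset$ the set of links into server $j$. We write $F_a=F_{i,j}$, and $\rho_a=\rho_i>0$ for the penalty of worker $i$. All blocks are finite-dimensional Euclidean vectors.

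We measure accuracy by the residual $\operatorname{dist}(0,F(z)+\partial h(z))$ and by

$$\operatorname{Gap}(z,q)=\langle F(q),z-q\rangle+h(z)-h(q),\qquad q\in\operatorname{dom}h.$$

### 2.2 Lock-free Reads

The index $t$ counts updates over all servers. For $\delta\in\mathbb N_0^M$, let $z^t[\delta]$ be the vector whose $k$-th block is $z_k^{t-\delta_k}$. We set $z^t=z^0$ for $t<0$.

The update at step $t$ is computed from a read $z^{t-\omega}[\delta]$. The integer $\omega\ge0$ is the latency of the link. The vector $\delta$ allows different blocks to be read at different times, so a read need not equal any past iterate.

## 3 AsyBADMM as a Reflected Method

### 3.1 The Synchronous Case

Given a read $\tilde z$, AsyBADMM updates link $a=(i,j)$ by

$$x_a^+=\tilde z_j-\frac{F_a(\tilde z)+y_a}{\rho_a},\qquad y_a^+=y_a+\rho_a(x_a^+-\tilde z_j),\qquad w_a=\rho_ax_a^++y_a^+.$$

With proximal parameter $\gamma\ge0$ and $\mu_j=\gamma+\sum_{a\in\mathcal E_j}\rho_a$, the server computes

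$$z_j\leftarrow\operatorname{prox}_{h_j/\mu_j}\Big(\frac{\gamma z_j+\sum_{a\in\mathcal E_j}w_a}{\mu_j}\Big).\tag{2}$$

Since $y_a^+=-F_a(\tilde z)$, the message is $w_a=\rho_a\tilde z_j-2F_a(\tilde z)+F_a(\tilde z')$, where $\tilde z'$ is the link's previous read. If all links update together without delay, (2) becomes

$$z_j^{t+1}=\operatorname{prox}_{h_j/\mu_j}\big(z_j^t-\mu_j^{-1}(2F_j(z^t)-F_j(z^{t-1}))\big).$$

This is the forward-reflected-backward method with block step sizes.

### 3.2 The Asynchronous Case

Asynchronous execution differs from a delayed optimistic method in two ways. Each link extrapolates over its own interval between updates, and the server averages stale *positions* as well as stale operator values. We include a coefficient $c_a$ for each link. **The original algorithm has $c_a=1$.**

> **Algorithm 1.**
>
> *Start-up.* Choose $x^0\in\operatorname{dom}h$. Each link sets $y_a=-F_a(x^0)$ and $w_a=\rho_ax_j^0+y_a$. Each server applies (2) to $x_j^0$, obtaining $z_j^0$.
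>
> *At step $t$, one link $a=(i,j)$ performs:*
>
> 1. Evaluate $g=F_a(\tilde z)$ at its read $\tilde z$.
> 2. Push $w_a=\rho_a\tilde z_j-g-c_a(g+y_a)$, then set $y_a=-g$.
>
> *Server $j$* replaces its cached $w_a$ and applies (2). The resulting model is $z^{t+1}$.

## 4 Convergence Analysis

**Assumption 1 (Monotone Problem).** Each $F_a$ is $L$-Lipschitz, and each $h_j$ is proper, closed and convex. The sum $F$ is monotone on $\operatorname{dom}h$, and (1) has a solution.

**Assumption 2 (Random Activation and Bounded Delay).** The triples $(a,\omega,\delta)$ at successive steps are independent and identically distributed. Link $a$ has probability $p_a>0$. The law of $\omega$ may depend on $a$. The vector $\delta$ has an arbitrary joint law and is independent of $(a,\omega)$. For some integer $T\ge1$, always $\omega+\delta_k\le T$.

**Assumption 3 (Shared Blocks).** Either $\gamma>0$, or $|\mathcal E_j|\ge2$ for every $j$.

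For $a\in\mathcal E_j$, let $\tau_a$ have the law of $\omega+\delta_j$ given that $a$ is activated. We treat the term $\gamma z_j$ in (2) as one more cached entry $o_j$, with

$$\rho_{o_j}=\gamma,\qquad p_{o_j}=\sum_{a\in\mathcal E_j}p_a,\qquad\tau_{o_j}=0.$$

Put $\mathcal S_j=\mathcal E_j\cup\{o_j\}$. In steady state, the age of entry $a$ is $\tau_a$ plus an independent geometric variable. Its mean and variance are

$$m_a=\mathbb E\tau_a+\frac1{p_a},\qquad v_a=\operatorname{Var}\tau_a+\frac{1-p_a}{p_a^2}.$$

The *lag* of a link is the part of its mean age that extrapolation does not cancel:

$$\ell_a=m_a-c_a/p_a.$$

For the original algorithm, $\ell_a=\mathbb E\tau_a$. Finally, define

$$A_j=\sum_{\mathcal S_j}\rho_am_a,\qquad B_j^+=\sum_{\mathcal S_j}\rho_a(m_a^2+v_a),\qquad B_j^-=\sum_{\mathcal S_j}\rho_am_a^2+\chi_j\sum_{\mathcal E_j}\rho_av_a.$$

Here $\chi_j=0$ if $|\mathcal E_j|=1$. Otherwise,

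$$\frac1{\chi_j}=1+\Big(\sum_{b\in\mathcal E_j}\rho_b\Big)\max_{a\in\mathcal E_j}\frac{\rho_a}{Z_a^2},\qquad Z_a=\sum_{b\in\mathcal E_j\setminus\{a\}}\frac{\rho_bp_a}{p_a+p_b}.$$

For $N$ links with equal rates and penalties, $\chi_j=\big(\frac{N-1}{N+1}\big)^2$. We call the graph, the law in Assumption 2 and the numbers $\rho_a,\gamma,c_a$ the *network data*.

**Theorem 1.** *Let Assumptions 2–3 hold. Suppose that, for every $j$, the links in $\mathcal E_j$ have a common lag $\ell_j$ satisfying*

$$0\le2\ell_jA_j<B_j^-.\tag{3}$$

*Then there is a constant $C$, depending only on the network data, with the following property. Run Algorithm 1 on any problem satisfying Assumption 1, with parameters $(\kappa\rho_a,\kappa\gamma)$, where $\kappa>0$ and $\kappa\ge CL$. Let $z^*$ be a solution and $R=\|x^0-z^*\|$. Then:*

1. *The iterates converge almost surely to a solution of (1).*

2. *We have $\sup_t\mathbb E\|z^t-z^*\|^2\le CR^2$ and*
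$$\sum_{t\ge0}\mathbb E\operatorname{dist}^2(0,F(z^t)+\partial h(z^t))\le C\kappa^2R^2.$$

3. *For $\bar z^K=\frac1K\sum_{t<K}z^t$ and every $R'>0$,*
$$\mathbb E\sup_{q\in\operatorname{dom}h,\ \|q-z^*\|\le R'}\operatorname{Gap}(\bar z^K,q)\le\frac{C\kappa R(R+R')}{K}.$$

The constant does not depend on the block dimensions or on the conditioning of the problem. The next theorem is the converse.

**Theorem 2.** *Let Assumption 2 hold. Suppose that at some server $j$ either*

1. *two links have different lags, or*
2. *the links have a common lag $\ell_j$ with $2\ell_jA_j>B_j^+$.*

*Then for every $L,\kappa>0$ there are an unconstrained bilinear game satisfying Assumption 1 and a starting point for which Algorithm 1, with parameters $(\kappa\rho_a,\kappa\gamma)$, has*

$$\limsup_{t\to\infty}\|\mathbb Ez^t\|^{1/t}>1.$$

A heuristic explains the criterion. If block $j$ moves at speed $s$, averaging its stale positions dissipates energy at a rate of about $B_j^+s^2/2$. The lag in the operator injects energy at rate $\ell_jA_js^2$. Both rates scale with the penalties, so larger penalties cannot change their order.

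**Corollary 3.** *Under Assumptions 1–3, the choice $c_a=1+p_a\mathbb E\tau_a$ gives all conclusions of Theorem 1, for every graph, every set of activation rates and every delay law.*

Indeed, this choice makes all lags zero.

## 5 Examples

**Uniform sampling.** Take $p_a=1/n$, $\rho_a=\rho$, $c_a=1$, $\gamma=0$, and a common delay law. Substitution gives the two inequalities in the abstract. For 32 workers sharing 4 blocks, $n=128$. Every constant delay up to 175 updates is then safe, and every constant delay of at least 181 gives divergence on some game.

**Longer delays can help.** In the uniform setting with $N\ge3$, a constant delay $2n$ gives divergence. Now increase the delay to $100n$ on a random tenth of the updates. Then $(\mathbb E\tau)^2<140n^2$ and $\operatorname{Var}\tau>864n^2$. Since $\chi_j\ge1/4$, Theorem 1 applies.

**The proximal term can hurt.** Take the same 32 workers and 4 blocks, with constant delay 31. Theorem 1 applies for $\gamma\le4100\rho$, and Theorem 2 applies for $\gamma\ge4608\rho$. If delay is counted in updates, the condition of Zhu et al. [2018] for minimization requires $\gamma>15375\rho$. Their advice to increase $\gamma$ with the delay therefore does not transfer to games.

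**ADMM's coefficient is special.** Suppose that two links into a server have equal mean delays but different activation rates. A common coefficient $c$ gives them equal lags only if $c=1$. Thus the dual update compensates for unequal rates without knowing them.

**A known threshold.** For a single link with constant delay $\tau$, let $\gamma/\rho\to\infty$. The divergence condition tends to $c<\tau+\frac12$, the threshold found for Matching Pennies by Fujimoto et al. [2025].

## 6 Concluding Remarks

AsyBADMM solves monotone games when the links into each server have equal mean delays and satisfy a mean–variance inequality. Equal means are necessary for a mean-square guarantee over all problems. In the uniform setting with $\gamma=0$, the inequality is asymptotically sharp as the number of workers grows.

The analysis has several limits. It leaves open the range $B_j^-\le2\ell_jA_j\le B_j^+$ and the case of a negative common lag. The dependence of $C$ on the network data is not made explicit. Theorem 2 concerns expectations and does not assert almost sure divergence. Finally, delays correlated with the past are outside Assumption 2.

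## Appendix A. Key Lemmas

**Normalization.** Dividing $F_a$ and $h$ by $\kappa$, we may take $\kappa=1$ and prove Theorem 1 for all sufficiently small $L\le1$. Translate a solution to $0$. Subtract $F_a(0)$ from each $F_a$, and add $\langle F_j(0),\cdot\rangle-h_j(0)$ to $h_j$, using the values before the subtraction. This preserves the iterates, the residual and the gap. We now have

$$F_a(0)=0,\qquad h_j\ge h_j(0)=0.$$

Constants $C$, including those implicit in $O(\cdot)$, depend only on the network data. We will choose an integer $H$ and then $\varepsilon\in(0,1)$. Constants $C_H$ may also depend on $H$, and constants $C'$ on both $H$ and $\varepsilon$.

**Stored vectors.** For a link $a$, let $u_a^t$ and $u_a'^t$ be its latest and previous reads. Let $u_{o_j}^t$ be the model just before the latest update of server $j$. All equal $x^0$ at time $0$, and all lie in the product set $\operatorname{dom}h$. Define

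$$d_j=\sum_{\mathcal S_j}\rho_a(z_j-u_{a,j}),\qquad D_j=\sum_{\mathcal S_j}\rho_a\|z_j-u_{a,j}\|^2,\qquad D=\sum_jD_j,$$

$$G_j=\sum_{\mathcal E_j}\big((1+c_a)F_a(u_a)-c_aF_a(u_a')\big).$$

The optimality condition for (2) holds at every time:

$$d^t+G^t+\xi^t=0,\qquad\xi^t\in\partial h(z^t).\tag{4}$$

Measure the spread of the stored vectors by

$$\Lambda_t=\sum_{k=1}^T\|z^t-z^{t-k}\|^2,\qquad\Delta_t^2=\Lambda_t+\sum_j\sum_{a\in\mathcal S_j}\|z^t-u_a^t\|^2+\sum_{a\in\mathcal E}\|z^t-u_a'^t\|^2.$$

Every possible read is within $\sqrt{\Lambda_t}$ of $z^t$. One update therefore changes the argument of the nonexpansive proximal map by $O(\Delta_t)$. Together with (4), this gives

$$\|z^{t+1}-z^t\|+\Delta_{t+1}+\|d^t\|+\|F(z^t)+\xi^t\|\le C\Delta_t,\qquad\|G^t-F(z^t)\|\le CL\Delta_t.\tag{5}$$

**Moving averages.** For a sequence $X$, put $\hat X^0=X^0$ and $\hat X^{t+1}=(1-\varepsilon)\hat X^t+\varepsilon X^{t+1}$. Thus $\hat X^t=\sum_{k\le t}\pi_{tk}X^k$ for probability weights $\pi_{tk}$. Let

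$$\Theta_t^2=\sum_{k\le t}\pi_{tk}\big(\Delta_k^2+\|z^t-z^k\|^2\big).$$

Since $\pi_{tt}\ge\varepsilon$, Young's inequality and (5) give

$$\Delta_t^2\le\Theta_t^2/\varepsilon,\qquad\Theta_{t+1}^2\le(1-\varepsilon^2)\Theta_t^2+C'\Delta_t^2.\tag{6}$$

**Telescoping terms.** Let $\mathbb E_t$ denote expectation given the history that produced $z^t$. This history has finitely many outcomes, so all adapted variables are integrable. For an adapted sequence $W$, write

$$(\mathcal TW)^t=W^t-\mathbb E_tW^{t+1},\qquad\dot z=-\mathcal Tz.$$

Call $W$ *minor* if

$$|W^t|\le C'\big(\Theta_t^2+\Theta_t\|z^t\|+L\|z^t\|^2\big).$$

Write $X\preceq Y$ if $X\le Y+\mathcal TW+C'L\Theta^2$ at all times for some minor $W$. Write $X\simeq Y$ if both directions hold. These relations are transitive and can be added.

We use two rules. First, if $|X^t|\le C'\Theta_t^2$, then for $k\le\max(H,T)$,

$$X^t\simeq\mathbb E_tX^{t+k}.\tag{7}$$

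Indeed, the difference is $\mathcal TW$ with $W^t=\sum_{i<k}\mathbb E_tX^{t+i}$, which is minor by (6). Second, summation by parts gives

$$\langle f,\mathcal TW\rangle=\mathcal T\langle f,W\rangle+\mathbb E_t\langle f^{t+1}-f^t,W^{t+1}\rangle.\tag{8}$$

**Lemma 1.** *Let $a\in\mathcal S_j$, and let $\psi$ be a scalar or vector function of block $j$. Then*

$$\psi(u_{a,j})-\psi(z_j)=\mathcal T\Psi,\qquad\Psi^t=\frac{\psi(u_{a,j}^t)}{p_a}+\sum_{k\ge1}\Pr(\tau_a\ge k)\,\psi(z_j^{t-k}).$$

*The coefficients in $\Psi$ sum to $m_a$.*

*For a link $a$ and a function $\psi$ of the whole vector, the same identity holds with $\psi(u_{a,j}^t)$, $\psi(z_j^t)$ and $\tau_a$ replaced by $\psi(u_a^t)$, $\mathbb E_\delta\psi(z^t[\delta])$ and the latency $\omega$ of $a$. Moreover,*

$$\psi(u_a')-\psi(u_a)=\mathcal T\big(\psi(u_a')/p_a\big).$$

*Proof.* Entry $a$ is refreshed with probability $p_a$. Applying $\mathcal T$ to the first term of $\Psi$ therefore gives $\psi(u_{a,j}^t)-\mathbb E_{\tau_a}\psi(z_j^{t-\tau_a})$. Applying it to the sum gives $\mathbb E_{\tau_a}\psi(z_j^{t-\tau_a})-\psi(z_j^t)$. The second assertion follows in the same way, because $\delta$ is independent of $(a,\omega)$. For the last, $u_a'$ is replaced by $u_a$ with probability $p_a$. ∎

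Taking $\psi$ to be the identity gives sequences $\Omega_a,\Omega_a',\Omega_j=O(\Delta)$ such that

$$z_j-u_{a,j}=m_a\dot z_j-\mathcal T\Omega_a,\qquad z_j-u_{a,j}'=(m_a+p_a^{-1})\dot z_j-\mathcal T\Omega_a',\qquad d_j=A_j\dot z_j-\mathcal T\Omega_j.\tag{9}$$

**Lemma 2.** *We have $\Delta^2\preceq CD$ and $\Theta^2\preceq C'\Delta^2$.*

*Proof.* Let $\iota_t=\|z^{t+1}-z^t\|^2$, and suppose server $j$ updates at step $t$. If $\gamma>0$, use $u_{o_j}^{t+1}=z^t$. Otherwise, some link in $\mathcal E_j$ keeps its read. In both cases,

$$\iota_t\le C(D^t+D^{t+1}).$$

Hence $\Lambda_{t+T}\le C\sum_{k=0}^TD^{t+k}$. By (7), $\Lambda_t+\mathbb E_t\iota_t\preceq CD^t$.

For $e^t=\|z^t-u_a^t\|^2$, Young's inequality gives

$$\mathbb E_te^{t+1}\le(1+p_a)\big((1-p_a)e^t+p_a\Lambda_t\big)+(1+p_a^{-1})\mathbb E_t\iota_t.$$

Thus $p_a^2e\le\mathcal Te+C(\Lambda_t+\mathbb E_t\iota_t)$, and $e\preceq CD$. The same argument applies to $\|z^t-u_a'^t\|^2$, with $e^t$ in place of $\Lambda_t$. The second assertion follows from (6). ∎

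The next lemma bounds sustained motion in terms of dissipation. It is where the variances enter.

**Lemma 3.** *Let $\bar d_j^{\,t}=\frac1H\sum_{k<H}\mathbb E_td_j^{t+k}$. Then*

$$\|\bar d_j^{\,t}\|^2\le\frac{A_j^2}{B_j^-}\cdot\frac1H\sum_{k<H}\mathbb E_tD_j^{t+k}+\frac{C}{H^{3/2}}\sum_{k=0}^H\mathbb E_t\Delta_{t+k}^2.$$

For the last lemma, define

$$V_0^t=\frac12\sum_jA_j\|z_j^t\|^2,\qquad Q^t=\mathbb E_\delta\langle F(z^t[\delta]),z^t[\delta]\rangle+\langle\xi^t,z^t\rangle.$$

Monotonicity and the normalization imply $Q^t\ge0$.

**Lemma 4.** *Under (3), there are $H$, $\varepsilon$ and $\eta>0$, depending only on the network data, such that*

$$2\eta\Theta^2+Q\preceq\mathcal TV_0.$$

## Appendix B. Proof of Lemma 3

Condition on the history at time $t$, relabel that time as $0$, and omit the block index $j$. Put

$$[X]=\sum_{k<H}\mathbb EX^k,\qquad\nu=\mathbb Ez^H-z^0,\qquad\Gamma^2=\sum_{k=0}^H\mathbb E\Delta_k^2.$$

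Write $\doteq$ for equality up to $O(\Gamma)$, with a constant independent of $H$. Let $z^{(l)}$ denote the sequence $k\mapsto z^{k-l}$. Summing (9) and telescoping give

$$[z-u_a]\doteq m_a\nu,\qquad[d]\doteq A\nu,\qquad[z-z^{(l)}]\doteq l\nu\quad(0\le l\le T).\tag{10}$$

We will construct scalar stationary sequences $\varphi_a$ satisfying

$$\sum_{\mathcal S_j}\rho_a[\varphi_a(z-u_a)]\doteq B^-\nu,\qquad\sum_{\mathcal S_j}\rho_a\mathbb E\varphi_a^2\le B^-.\tag{11}$$

Given these, Cauchy–Schwarz yields $B^-\|\nu\|\le\sqrt{HB^-[D]}+C\Gamma$. By (10),

$$\|[d]\|\le A\sqrt{H[D]/B^-}+C\Gamma.$$

Squaring, dividing by $H^2$ and using $[D]\le C\Gamma^2$ proves the lemma.

If there is only one link, $\varphi_a=m_a$ satisfies (11). Assume from now on that there are at least two. Below, $a$ and $b$ range over $\mathcal E_j$.

**Step 1: auxiliary ages.** Let $s_a^{k+1}$ be the realized delay $\tau_a$ plus one if $a$ is activated at step $k$, and $s_a^k+1$ otherwise. Initialize these ages in their joint stationary law, using an independent fictitious past. Put $\sigma_a=s_a-m_a$ and $r_a=1-p_a$. Then

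$$\mathbb E\sigma_a=0,\qquad\mathbb E\sigma_a^2=v_a,\qquad\mathbb E(\sigma_a^{k+1}\mid\text{past})=r_a\sigma_a^k.$$

For $a\ne b$, stationarity shows that $X=\mathbb E\sigma_a\sigma_b$ satisfies

$$X=(1-p_a-p_b)(X+1)+(p_a-1)+(p_b-1).$$

Therefore

$$\mathbb E\sigma_a\sigma_b=-\frac1{p_a+p_b}.\tag{12}$$

**Step 2: correlations with the trajectory.** The vectors $g_k=\mathbb E\sigma_a^kz^k$ satisfy $g_0=0$ and

$$g_{k+1}=r_ag_k+\mathbb E\sigma_a^{k+1}(z^{k+1}-z^k).$$

By Cauchy–Schwarz and $r_a<1$, we have $g_k=O(\Gamma)$ for $k\le H$. Consequently, $\mathbb E\sigma_a^ku_b^k=O(\Gamma)$ for every $b$. These estimates control all boundary terms below.

Let $U_a=[\sigma_az]$. The expectation $\mathbb E\sigma_a^kz^{k-l}$ is $r_a^lg_{k-l}$ for $k\ge l$, and zero otherwise. Hence $[\sigma_az^{(l)}]\doteq r_a^lU_a$.

Conditioning on the activated link gives

$$\mathbb E\sigma_a^{k+1}u_a^{k+1}=r_a\mathbb E(\sigma_a^k+1)u_a^k+p_a\sum_l\Pr(\tau_a=l)(l+1-m_a)\,\mathbb Ez^{k-l}.$$

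Sum over $k$ and use (10). The coefficient of $[z]$ is $r_a+p_a(1-1/p_a)=0$, so

$$p_a[\sigma_au_a]\doteq-\big(r_am_a+p_a\mathbb E\{\tau_a(\tau_a+1-m_a)\}\big)\nu=-p_av_a\nu.$$

For $b\ne a$, we similarly have

$$\mathbb E\sigma_a^{k+1}u_b^{k+1}=r_a\mathbb E\sigma_a^ku_b^k+p_b\mathbb E(\sigma_a^k+1)(z^{k-\tau_b}-u_b^k),$$

where $\tau_b$ is independent of the past. Summing gives

$$(p_a+p_b)[\sigma_au_b]\doteq p_b(\mathbb Er_a^{\tau_b})U_a+\nu.$$

We have obtained

$$[\sigma_a(z-u_a)]\doteq U_a+v_a\nu,\qquad[\sigma_a(z-u_b)]\doteq\theta_{ab}U_a-\frac{\nu}{p_a+p_b},\tag{13}$$

where

$$\theta_{ab}=1-\frac{p_b\,\mathbb Er_a^{\tau_b}}{p_a+p_b}\ge\frac{p_a}{p_a+p_b}.$$

**Step 3: cancelling the unknown correlations $U_a$.** Define

$$Z_a'=\sum_{b\ne a}\rho_b\theta_{ab}\ge Z_a,\qquad\zeta_b=\sigma_b-\sum_{a\ne b}\frac{\rho_a\sigma_a}{Z_a'},$$

$$v=\sum_a\rho_av_a>0,\qquad e=\sum_a\sum_{b\ne a}\frac{\rho_a\rho_b}{Z_a'(p_a+p_b)}.$$

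By (13), every $U_a$ cancels in the sum

$$\sum_b\rho_b[\zeta_b(z-u_b)]\doteq(v+e)\nu.$$

Expanding the squares and using the negative covariances (12) gives

$$\sum_b\rho_b\mathbb E\zeta_b^2\le v+2e+\Big(\sum_b\rho_b\Big)\sum_a\frac{\rho_a^2v_a}{Z_a^2}\le\frac v\chi+2e.$$

Take $\varphi_b=m_b+\frac{\chi v}{v+e}\zeta_b$ and $\varphi_{o_j}=m_{o_j}$. The first part of (11) follows from (10). The second follows from $\mathbb E\zeta_b=0$ and

$$\Big(\frac{\chi v}{v+e}\Big)^2\Big(\frac v\chi+2e\Big)=\chi v\,\frac{v^2+2\chi ve}{(v+e)^2}\le\chi v.\qquad∎$$

## Appendix C. Proof of Lemma 4

**Step 1: the energy balance.** Use $2\langle z-u,z\rangle=\|z-u\|^2+\|z\|^2-\|u\|^2$, and apply Lemma 1 with $\psi=\|\cdot\|^2$. Its potential is $m_a\|z_j\|^2+O(\Delta\|z\|+\Delta^2)$. Hence

$$\langle d,z\rangle\simeq D/2-\mathcal TV_0.$$

For $a\in\mathcal E_j$, let $\psi_a(x)=\langle F_a(x),x_j\rangle$. Then

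$$\langle F_a(u_a),z_j\rangle=\psi_a(u_a)+\langle F_a(z),z_j-u_{a,j}\rangle+O(L\Delta^2).$$

Since $|\psi_a(x)|\le L\|x\|^2$, the potential that Lemma 1 assigns to $\psi_a$ is minor. By (5) and (8), also $\langle F_a(z),\mathcal T\Omega_a\rangle\simeq0$. Thus (9) gives

$$\langle F_a(u_a),z_j\rangle\simeq\mathbb E_\delta\psi_a(z[\delta])+m_a\langle F_a(z),\dot z_j\rangle.$$

The same relation holds for $u_a'$, with $m_a+1/p_a$ in place of $m_a$. Moreover,

$$(1+c_a)m_a-c_a(m_a+1/p_a)=\ell_j.$$

Taking the inner product of (4) with $z$ now yields

$$\mathcal TV_0\simeq Q+\sum_j\Big(\frac{D_j}2+\ell_j\langle F_j(z),\dot z_j\rangle\Big).\tag{14}$$

In the next two steps, fix $j$ and omit it from vectors in that block.

**Step 2: removing the regularizer.** Let $h_j^*$ be the convex conjugate. Since $z^{t+1}\in\partial h_j^*(\xi^{t+1})$,

$$\langle z^{t+1},\hat\xi^{t+1}-\hat\xi^t\rangle\ge\varepsilon\big(h_j^*(\xi^{t+1})-h_j^*(\hat\xi^t)\big)\ge h_j^*(\hat\xi^{t+1})-h_j^*(\hat\xi^t).$$

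Hence $W=\langle\hat\xi,z\rangle-h_j^*(\hat\xi)$ satisfies

$$W^{t+1}-W^t\ge\langle\hat\xi^t,z^{t+1}-z^t\rangle.$$

The normalization and convexity give

$$0\le h_j^*(\hat\xi^t)\le\sum_k\pi_{tk}\langle\xi^k,z^k\rangle.$$

By (5), the full vectors satisfy $\|\xi^k\|\le C(\Delta_k+L\|z^k\|)$. The definition of $\Theta$ then shows that $W$ is minor, so $\langle\hat\xi,\dot z\rangle\preceq0$.

By (4) and (5), $F_j(z^t)+\hat\xi^t+\hat d^t=O(L\Theta_t)$. Therefore

$$-\langle F_j(z),\dot z\rangle\preceq\langle\hat d,\dot z\rangle.\tag{15}$$

**Step 3: bounding the sustained motion.** The averaging recursion implies

$$\|\hat d^{t+1}\|^2-\|\hat d^t\|^2\le\frac{2\varepsilon}{1-\varepsilon}\langle\hat d^{t+1},d^{t+1}-\hat d^{t+1}\rangle.$$

By (7), $\|\hat d\|^2\preceq\langle\hat d,d\rangle$. Young's inequality then gives $\|\hat d\|^2\preceq\|d\|^2\le C\Delta^2$.

For $k\le H$, (5) gives

$$\|\hat d^{t+k}-\hat d^t\|\le C_H\varepsilon(\Delta_t+\|\hat d^t\|).$$

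Using this in (8) and (9), we obtain

$$A_j\langle\hat d,\dot z\rangle\preceq\langle\hat d,d\rangle+C_H\varepsilon\Delta^2.$$

Using it after averaging (7) over $k<H$, we obtain

$$\langle\hat d,d\rangle\preceq\langle\hat d,\bar d\rangle+C_H\varepsilon\Delta^2.$$

Consequently,

$$\langle\hat d,d\rangle\preceq2\langle\hat d,d\rangle-\|\hat d\|^2\preceq2\langle\hat d,\bar d\rangle-\|\hat d\|^2+C_H\varepsilon\Delta^2\le\|\bar d\|^2+C_H\varepsilon\Delta^2.$$

Lemma 3 and (7) now give

$$\langle\hat d,\dot z\rangle\preceq\frac{A_j}{B_j^-}D_j+(CH^{-1/2}+C_H\varepsilon)\Delta^2.\tag{16}$$

**Step 4: choosing the constants.** Since $\ell_j\ge0$, relations (14)–(16) imply

$$Q+\sum_j\Big(\frac12-\frac{\ell_jA_j}{B_j^-}\Big)D_j\preceq\mathcal TV_0+(CH^{-1/2}+C_H\varepsilon)\Delta^2.$$

Every coefficient on the left is positive by (3). By Lemma 2, we may replace the sum by $\eta_0\Delta^2$, where $\eta_0>0$ is independent of $H$ and $\varepsilon$. Choose $H$ large and then $\varepsilon$ small so that $CH^{-1/2}+C_H\varepsilon\le\eta_0/2$. The relation $\Theta^2\preceq C'\Delta^2$ completes the proof. ∎

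## Appendix D. Proof of Theorem 1

Fix $H$ and $\varepsilon$ as in Lemma 4. All constants now depend only on the network data. For sufficiently small $L$, that lemma provides $V=V_0+W$, with $W$ minor, such that

$$\mathbb E_tV^{t+1}\le V^t-\eta\Theta_t^2-Q^t,\tag{17}$$

$$\eta_1\|z^t\|^2-C_1\Theta_t^2\le V^t\le C_1(\|z^t\|^2+\Theta_t^2).\tag{18}$$

Here $\eta_1,C_1>0$ are independent of $L$.

**The function $V$ is nonnegative.** Let $R_t$ be the largest norm of any block of $x^0,z^0,\dots,z^t$. Each proximal map is nonexpansive and fixes zero. Its argument is an average of stored blocks minus $G_j/\mu_j$. Therefore $R_{t+1}\le(1+CL)R_t$, and

$$|V^{t+k}|\le C(1+CL)^{2k}R_t^2.$$

On the other hand, (17) and (18) give $\mathbb E_tV^{t+1}\le(1+\eta/C_1)V^t$, whatever the sign of $V^t$. Thus

$$\mathbb E_tV^{t+k}\le(1+\eta/C_1)^kV^t.$$

Take $L$ so small that $(1+CL)^2<1+\eta/C_1$. A negative value of $V^t$ would make these two bounds contradictory as $k\to\infty$. Hence $V\ge0$.

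Now (17) gives $V^t\ge\eta\Theta_t^2$, and (18) yields

$$\|z^t\|^2+\Theta_t^2\le CV^t.\tag{19}$$

**Part 2.** The start-up step gives $V^0\le CR^2$. Summing (17),

$$\sup_t\mathbb E\|z^t\|^2+\sum_t\mathbb E(\Theta_t^2+Q^t)\le CR^2.\tag{20}$$

The residual bound follows from (5) and (6).

**Part 1.** A nonnegative supermartingale is almost surely bounded, so (19) bounds the iterates. By (20), $\Theta_t$ and the residual tend to zero almost surely. Since $F+\partial h$ has a closed graph, every cluster point lies in the closed solution set $\mathcal Z$. Therefore

$$e_t:=\operatorname{dist}^2(z^t,\mathcal Z)+\Theta_t^2\longrightarrow0\quad\text{almost surely}.$$

The construction of $V$ applies to every solution, with the same constants and the same $\Theta$. Conditional on the history at time $t$, apply it to a solution $z^\star$ nearest to $z^t$. The maximal inequality for nonnegative supermartingales, together with (18) and (19), gives

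$$\Pr\Big(\sup_{k\ge t}\|z^k-z^\star\|>s\ \Big|\ \text{history at }t\Big)\le\min\{1,Ce_t/s^2\}.$$

For every $s>0$, the expectation of the right side tends to zero. Hence the iterates are almost surely Cauchy, and their limit is a solution.

**Part 3.** Let $\bar F^t=\mathbb E_\delta F(z^t[\delta])$. Monotonicity and convexity give, for $q\in\operatorname{dom}h$,

$$\operatorname{Gap}(z^t,q)\le Q^t-\langle\bar F^t+\xi^t,q\rangle+\langle F(q),z^t-\mathbb E_\delta z^t[\delta]\rangle.\tag{21}$$

By (4) and Lemma 1,

$$\bar F+\xi=-d-(G-\bar F)=\mathcal TY,$$

where $Y$ is a fixed linear combination of blocks and operator values at stored vectors and possible reads. In particular,

$$\|Y^t\|\le C(\|z^t\|+\Delta_t),\qquad\|Y^{t+1}-Y^t\|\le C\Delta_t.$$

We have

$$\sum_{t<K}(\mathcal TY)^t=Y^0-Y^K+\sum_{t<K}(Y^{t+1}-\mathbb E_tY^{t+1}).$$

Orthogonality of the martingale differences and (20) bound the expected norm of this vector by $CR$. The sum $\sum_{t<K}(z^t-\mathbb E_\delta z^t[\delta])$ telescopes blockwise and obeys the same bound.

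Sum (21), use $\|F(q)\|\le C\|q\|$, and apply convexity of $\operatorname{Gap}(\cdot,q)$. This gives the bound $CR(R+R')/K$. Undoing the normalization restores the factors $\kappa^2$ and $\kappa$ in parts 2 and 3. ∎

## Appendix E. Proof of Theorem 2

Both hypotheses are invariant under scaling the penalties, so we may absorb $\kappa$ into them. Take block $j$ to be $\mathbb R^2\cong\mathbb C$. Set $h=0$ and $x_j^0=1$, and let

$$F_a(z)=\mathrm i\,\alpha_az_j\quad(a\in\mathcal E_j),\qquad F_a=0\quad(a\notin\mathcal E_j),$$

with real $\alpha_a$. These are the operators of the games $\min_x\max_y(-\alpha_axy)$. Write

$$\epsilon=\sum_a\alpha_a,\qquad\theta=\sum_a\alpha_a\ell_a.$$

Suppose that $\limsup_t|\mathbb Ez_j^t|^{1/t}\le1$. Then

$$X(\lambda)=\sum_{t\ge0}e^{-\lambda t}\,\mathbb Ez_j^t$$

converges for $\operatorname{Re}\lambda>0$. With $r_a=1-p_a$, define

$$g_a(\lambda)=\frac{p_ae^{-\lambda}}{1-r_ae^{-\lambda}},\qquad P_a(\lambda)=g_a(\lambda)\,\mathbb Ee^{-\lambda\tau_a}.$$

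The refresh rules show that the transforms of $\mathbb Eu_{a,j}^t$ and $\mathbb Eu_{a,j}'^t$ are $P_aX+I_a$ and $g_aP_aX+I_a'$, where

$$I_a=\frac{1+p_ae^{-\lambda}z_j^0\,\mathbb E\sum_{0\le t<\tau_a}e^{-\lambda t}}{1-r_ae^{-\lambda}},\qquad I_a'=g_aI_a+\frac1{1-r_ae^{-\lambda}}.$$

Transforming (4) gives $\Phi(\lambda)X(\lambda)=J(\lambda)$, with

$$\Phi=\sum_{\mathcal S_j}\rho_a(1-P_a)+\mathrm i\sum_{\mathcal E_j}\alpha_aP_a(1+c_a-c_ag_a),$$

$$J=\sum_{\mathcal S_j}\rho_aI_a-\mathrm i\sum_{\mathcal E_j}\alpha_a\big((1+c_a)I_a-c_aI_a'\big).$$

Both functions are analytic near $\lambda=0$. Since $z_j^0=1-\mathrm i\epsilon/\mu_j$, at $\lambda=\epsilon=0$ we have $I_a=m_a$, $I_a'=m_a+1/p_a$, and

$$J=A_j-\mathrm i\theta\ne0.$$

The function $P_a$ is the Laplace transform of an age with mean $m_a$ and variance $v_a$. Therefore

$$\Phi=\mathrm i\epsilon+(A_j-\mathrm i\theta)\lambda-\tfrac12B_j^+\lambda^2+O\big(|\lambda|^3+|\lambda|^2\max_a|\alpha_a|\big).$$

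In each of the following families, the implicit function theorem gives a root $\lambda(\epsilon)$ of $\Phi$ with $\lambda(0)=0$. Unspecified coefficients are zero.

*Unequal lags.* Choose links with $\ell_a>\ell_b$, and set $\alpha_a=L/2+\epsilon$ and $\alpha_b=-L/2$. With $\theta_0=L(\ell_a-\ell_b)/2>0$,

$$\operatorname{Re}\lambda(\epsilon)=\frac{\theta_0}{A_j^2+\theta_0^2}\,\epsilon+o(\epsilon).$$

*Common lag.* Set $\alpha_a=\epsilon$ for one link. Expanding to second order,

$$\operatorname{Re}\lambda(\epsilon)=\frac{2\ell_jA_j-B_j^+}{2A_j^3}\,\epsilon^2+o(\epsilon^2).$$

In either case, for sufficiently small $\epsilon>0$, every $F_a$ is $L$-Lipschitz, $\operatorname{Re}\lambda(\epsilon)>0$, and $J(\lambda(\epsilon))\ne0$. Since $\Phi(\lambda(\epsilon))=0$, this contradicts $\Phi X=J$. ∎
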